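\documentclass{article}

\usepackage{parskip}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\infnorm}[1]{\|#1\|_{\infty}}
\newcommand{\twonorm}[1]{\|#1\|_{2}}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
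\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}

\title{Differential Privacy with Unbounded Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Approximate differential privacy (DP) allows one to learn a Gaussian without any bound on its mean, provided that a small probability of failure is tolerated. Whether the same holds for the expected loss, the usual criterion of minimax theory, has remained open: existing risk bounds either restrict the parameter or grow with it. We show that it does not. For every sample size $n$ and every $\eps$, the minimax squared error of $(\eps,\delta)$-DP estimation of an unbounded Gaussian mean is finite if and only if $\delta\ge 1/n$, the budget at which one may publish a random record. The same threshold holds for density estimation under the log loss, even for improper learners. We then determine the price of a parameter range $R$. Up to factors logarithmic in $n/\delta$, it is $\eps^{-1}\log^*\log^* R$ observations for Gaussian means and densities, and $\eps^{-1}\log^* R$ for heavy-tailed means and for Gaussian linear regression in fixed dimension. Earlier risk bounds required $\eps^{-1}\log R$ observations. The results follow from reductions, in both directions, between estimation in expectation and the private interior point problem on the scales of the noise. Our estimator allows for dependent observations, and the results extend to user-level privacy.
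\end{abstract}

\section{Introduction}

A differentially private (DP) learning algorithm has to limit the influence of each record, and this is easiest when the unknown parameter lies in a known set of radius $R$. Under pure DP such an assumption is unavoidable, as estimating the mean of $\cN(\mu,1)$ with $|\mu|\le R$ takes $\Omega(\eps^{-1}\log R)$ observations. One of the main attractions of approximate DP is that it appears to remove this cost. \citet{kv18} gave an $(\eps,\delta)$-DP estimator whose sample size does not involve $R$, and later work extended this to Gaussians with arbitrary mean and covariance in any dimension \citep{aak21,kmssu22}.

These guarantees hold with high probability. On the remaining event the algorithms refuse to answer or return a default value, which can be arbitrarily far from the truth. This is harmless for a bounded loss, but not for the squared error or the log loss. Accordingly, the bounds on the expected loss that we know of either assume a bounded parameter \citep{bd14,bs19,cwz21} or grow with its size \citep{kmrssu23,ra25}. The best of them deliver the parametric rate once $n\gtrsim\eps^{-1}\log R$. This leaves a basic question of private learning unanswered:
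\begin{center}
\emph{Is the private minimax risk finite on an unbounded parameter space?\\ If not, how many observations does a range $R$ cost?}
\end{center}

We answer both parts. Our contributions are the following.

\begin{enumerate}[(a)]
\item Infinite risk: if $\delta<1/n$, then every $(\eps,\delta)$-DP estimator of a Gaussian mean has infinite worst-case risk, for every $\eps$ and every unbounded loss. The same is true for regression coefficients, for log-variances and for improper density estimation under the log loss. For Gaussian means and densities the threshold $1/n$ is exact (Theorem \ref{thm:infinite}).

\item The price of the range: for Gaussian means and densities, $\eps^{-1}\log^*\log^*R$ observations are necessary and sufficient to cope with a range $R$, up to factors logarithmic in $n/\delta$. This cost does not multiply the dimension (Corollary \ref{cor:gauss}). For heavy-tailed means, and for linear regression with Gaussian design and Gaussian noise, the answer is $\eps^{-1}\log^*R$ instead (Corollary \ref{cor:heavy}).

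\item A midpoint that never fails: we construct a crude private location estimate whose error is bounded \emph{with probability one} in terms of the spread of the data around the mean (Lemma \ref{lem:midpoint}). Projecting a noisy Winsorized mean onto a cube around it gives our upper bounds, including under log-Sobolev dependence. An elementary version already attains the range-free rate whenever $R$ is at most a tower of twos of height $\lfloor1/\delta\rfloor$.

\item Estimation and interior points: conversely, any private estimator with bounded risk solves the interior point problem with the same sample size and almost the same budget (Lemma \ref{lem:reduction}). The obstruction to privately learning thresholds is therefore present in smooth parametric models, although their typical samples look nothing like the hard instances for thresholds.

\item User-level DP: with a fixed number of users holding $T$ observations each, the risk $O(1/T)$ is unattainable for $\delta<1/n$ even if the mean is bounded. With enough users it is missed only by an iterated logarithm (Corollary \ref{cor:user}).
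\end{enumerate}

\subsection{Related Work}

Noisy Winsorized means go back to \citet{smith11}. \citet{kv18} choose the projection interval with the stable histogram of \citet{kkmn09} and \citet{bns16}, and we use their estimator as a subroutine. Minimax rates in expectation for bounded parameters were obtained by \citet{bd14} and \citet{cwz21}, and \citet{bs19} bound the mean squared error with a logarithmic dependence on the range. The two results closest to ours allow an unbounded mean. \citet{kmrssu23} give an unbiased estimator for symmetric distributions, which falls back on releasing records with small probability and whose variance bound depends on $|\mu|$. \citet{ra25} introduce log-Sobolev dependence and bound the mean squared error of the Karwa--Vadhan estimator by the usual rate plus terms that, in one dimension, include $\mu^2\delta^{-1}e^{-\kappa n\eps}$. We adopt their model of dependence and their use of the fact that a released bin always contains a record. Neither bound is uniform over $\mu\in\R$, and we know of no earlier lower bound that rules out a uniform one once $n\gg\eps^{-1}\log(1/\delta)$.

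The private interior point problem on $K$ ordered points underlies the private learning of thresholds. It needs $\Omega(\log^*K)$ records \citep{bnsv15,bun16}, and \citet{almm19} used Ramsey's theorem to extend the bound to improper threshold learners. After work of \citet{bns13} and \citet{klmns20}, a nearly matching algorithm was given by \citet{clnss23}. Running it on rounded data is a natural way to pay $\log^*R$ for the range. Our results show that this order is right for heavy tails but not for Gaussians. \citet{assu24} avoid the lower bound under mild distributional assumptions, again with high probability. Our midpoint selects a radius and then a cell of a randomly shifted grid, a plan used by \citet{nsv16} to locate clusters. Reading a scale from differences of pairs is as in \citet{kv18}.

In user-level DP, \citet{gkm21} and \citet{nme22} give high-probability guarantees with very few users. \citet{levy21} show that the risk need not vanish when only the number of observations per user grows. As \citet{ra25} point out, that lower bound concerns values of $\delta$ that are exponentially small in $n\eps$.

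\section{Preliminaries}
\label{sec:prelim}

We fix notation, collect the facts about privacy that we need, and state the assumptions behind our upper bounds.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $[a\pm b]=[a-b,a+b]$. The Euclidean projection onto a closed convex set $F$ is $\Pi_F$; for a cube it acts coordinate-wise. The centered Laplace law with scale $b$ is $\Lap(b)$, and $\log$ is the natural logarithm. The letter $C$ and the symbol $\lesssim$ stand for absolute constants, unless a subscript says otherwise. We set
\[
\tow(0)=1,\qquad \tow(k+1)=2^{\tow(k)},\qquad \log^*x=\min\{k\ge0:\tow(k)\ge x\}.
\]
If $y$ is built from $x_1,\dots,x_m\ge1$ by a bounded number of sums, products and powers, then $\log^*y\le\max_i\log^*x_i+C$. We use this without comment.

\subsection{Differential Privacy}

\begin{definition}
A randomized algorithm $\cA$ on $\mathcal X^n$ is $(\eps,\delta)$-DP if $\P(\cA(x)\in E)\le e^\eps\,\P(\cA(x')\in E)+\delta$ for all measurable $E$ and all $x,x'$ that differ in at most one record.
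\end{definition}

We use post-processing, the Laplace and exponential mechanisms, and the following standard facts \citep{dr14,vadhan17}. Changing $b$ records costs $(b\eps,be^{(b-1)\eps}\delta)$. Budgets add under adaptive composition. Moreover, for $\eps<1$ and $\varrho\le1/4$, the adaptive composition of $m$ algorithms that are $(\eps/\sqrt{8m\log(1/\varrho)},\delta)$-DP is $(\eps,m\delta+\varrho)$-DP.

Given a countable partition $\mathcal B$, the algorithm $\operatorname{StableCell}(x,\mathcal B,\eps,\delta)$ adds independent $\Lap(2/\eps)$ noise to the count of every \emph{nonempty} cell. It returns the cell with the largest noisy count if that count is at least $1+\frac2\eps\log\frac2\delta$, and $\bot$ otherwise. As a post-processing of the stable histogram, it is $(\eps,\delta)$-DP \citep{kkmn09,bns16,vadhan17}.

The next folklore lemma says that an algorithm may be changed arbitrarily on an event that is rare for every input.

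\begin{lemma}
\label{lem:repair}
If $\cA$ is $(\eps,\delta)$-DP and $\cA'(x)$ is within total variation distance $\beta$ of $\cA(x)$ for every $x$, then $\cA'$ is $(\eps,\delta+(1+e^\eps)\beta)$-DP.
\end{lemma}

\subsection{Light and Heavy Tails}

For the upper bounds we observe $X_i=\mu+Z_i\in\R^d$, $i\in[n]$, where $\infnorm\mu\le R$ and the noise has mean zero. Its law is unknown and satisfies one of two assumptions, both normalized to unit scale.

\begin{assumption}{(Log-Sobolev dependence, \citealp{ra25}).}
\label{ass:light}
For every $l\in[d]$, the joint law of $(Z_{1l},\dots,Z_{nl})$ satisfies the log-Sobolev inequality $\operatorname{Ent}(f^2)\le2\,\E\twonorm{\nabla f}^2$ for all smooth $f$.
\end{assumption}

\begin{assumption}{(Heavy tails).}
\label{ass:heavy}
The vectors $Z_1,\dots,Z_n$ are independent and $\E Z_{il}^4\le1$ for all $i,l$.
\end{assumption}

Assumption \ref{ass:light} covers i.i.d.\ $\cN(0,I_d)$ noise, as well as Gaussian columns whose covariance has operator norm at most one. All our lower bounds hold for i.i.d.\ data with a known noise law.

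\section{Midpoint Estimator}
\label{sec:mid}

A stable histogram with a fixed bin width returns $\bot$ when the data are spread out. For noise with unbounded support this has a positive probability that does not depend on $\mu$, so any default value leads to a risk of order $R^2$. We therefore choose the bin width privately, and well enough that $\bot$ becomes unlikely on \emph{every} dataset.

\subsection{Exact Interior Points}

\begin{definition}
An exact solver is a randomized map $\cI:[K]^n\to[K]$ such that $\min_iy_i\le\cI(y)\le\max_iy_i$ almost surely, for every $y$. We let $\sK(n,\eps,\delta)$ be the supremum of all $K$ for which an $(\eps,\delta)$-DP exact solver exists.
\end{definition}

An exact solver restricts to smaller domains, so one exists for every integer $K\le\sK(n,\eps,\delta)$. Known algorithms are made exact by Lemma \ref{lem:repair}.

\begin{lemma}
\label{lem:solver}
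Let $\eps\in(0,1]$, $\delta\in(0,1/2]$ and $K\ge2$. Then $\sK(n,\eps,\delta)\ge K$ as soon as
\[
\text{\textup{(i)}}\quad n\ge\frac4\eps\log\frac{4K}\delta
\qquad\text{or}\qquad
\text{\textup{(ii)}}\quad n\ge\frac{C\log^*K}{\eps}\log^2\Big(\frac{\log^*K}\delta\Big).
\]
\end{lemma}

Part (i) uses only the exponential mechanism, and part (ii) is due to \citet{clnss23}. In the other direction, the bounds of \citet{bnsv15} and \citet{almm19} are stated for $\delta=O(1/n^2)$, while we need every $\delta<1/n$. A short variant of the Ramsey argument of \citet{almm19} gives this.

\begin{theorem}
\label{thm:ip}
Let $n\ge1$ and $\eps\ge0$. If $\delta\ge1/n$, then $\sK(n,\eps,\delta)=\infty$. If $\delta<1/n$, then
\begin{equation}
\label{eq:ip1}
\log^*\sK(n,\eps,\delta)\le n+\log^*\Big(\frac{n(1+e^\eps)}{1-n\delta}\Big)+C.
\end{equation}
If $\eps\in(0,1]$ and $0<\delta<1/(4n)$, then
\begin{equation}
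\label{eq:ip2}
\log^*\sK(n,\eps,\delta)\le\frac{n\eps}{\log(1/(4n\delta))}+\log^*(1/\delta)+C.
\end{equation}
\end{theorem}

Inequality \eqref{eq:ip2} follows from \eqref{eq:ip1} by group privacy; a bound of this type appears in \citet{bun16}. Both results are proven in Appendix \ref{app:mid}.

\subsection{Finding a Private Midpoint That Never Fails}

Fix scales $0<r_1<\dots<r_K$ with $r_K\ge R$. For $s\ge0$ let $\operatorname{lev}(s)$ be the least $k<K$ with $s\le r_k$, and $\operatorname{lev}(s)=K$ if there is none. Algorithm \ref{alg:mid} pairs up records at random and selects an interior point of the larger half of their levels. The selected level is never too large, because the solver is exact. It is rarely too small, because many random pairs can only be close if the data contain a large cluster.

\begin{algorithm}[H]
\caption{Midpoint$(x,(r_k)_{k\le K},R,\eps,\delta)$}
\label{alg:mid}
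\begin{algorithmic}[1]
\REQUIRE $x\in(\R^d)^n$, $N=\lfloor n/8\rfloor$, an $(\eps,\delta)$-DP exact solver $\cI$ on $[K]^N$
\STATE Draw indices $a_1,b_1,\dots,a_{2N},b_{2N}$ from $[n]$ uniformly without replacement
\STATE $y\gets$ the $N$ largest of the values $\operatorname{lev}(\frac12\infnorm{x_{a_s}-x_{b_s}})$, $s\in[2N]$, in uniformly random order
\STATE $\hat k\gets\cI(y)$; if $\hat k=K$, return $0$
\STATE $\mathcal B\gets$ the grid of cubes of side $w=4dr_{\hat k}/\delta$, shifted by a uniform vector in $[0,w)^d$
\STATE $m\gets$ the center of $\operatorname{StableCell}(x,\mathcal B,\eps,\delta)$, or $m\gets x_1$ if the result is $\bot$
\RETURN $\hat m=\Pi_{[-R,R]^d}(m)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:midpoint}
Let $\eps,\delta\in(0,1/2]$, $n\ge\frac{80}\eps\log\frac2\delta$ and $K\le\sK(\lfloor n/8\rfloor,\eps,\delta)$. Then Algorithm \ref{alg:mid} is $(2\eps,10\delta)$-DP. For every dataset $x$ and every $\mu\in[-R,R]^d$, almost surely,
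\[
\infnorm{\hat m-\mu}\le\frac{3d}\delta\,r_J,
\qquad\text{where}\quad J=\operatorname{lev}\Big(\max_{i\in[n]}\infnorm{x_i-\mu}\Big).
\]
\end{lemma}

The proof is in Appendix \ref{app:mid}. Line 5 may publish a record, which is allowed because it does so with probability at most $2\delta$ on every input. The factor $d/\delta$ will enter our final result only through its logarithm.

\section{Item-Level DP Estimation in Expectation}
\label{sec:est}

\subsection{Mean Estimator}

Algorithm \ref{alg:mean} computes the Winsorized mean of \citet{kv18} in each coordinate and projects the result onto a cube around the midpoint. Its parameters are
\[
\eps'=\frac{\eps}{\min\{4d,\,8\sqrt{d\log(4/\delta)}\}},\qquad
\Lambda=\frac{60d}\delta,\qquad r_1=nd\Lambda,\qquad\Gamma=\Lambda r_1,
\]
together with
\[
\begin{array}{llll}
\text{Assumption \ref{ass:light}:}&r_{k+1}=2^{r_k},&K=\log^*R,&\tau=16+\sqrt{\log n},\\[2pt]
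\text{Assumption \ref{ass:heavy}:}&r_{k+1}=2r_k,&K=\lceil\log_2R\rceil,&\tau=16+(n\eps')^{1/4}.
\end{array}
\]
In both cases $r_K\ge R$. The spacing reflects the tails. An error of order $r_{k+1}$ is only incurred when some noise variable exceeds $r_k$, so under light tails we can afford an exponential gap between consecutive scales.

\begin{algorithm}[H]
\caption{AnchoredMean$(X,R,\eps,\delta)$}
\label{alg:mean}
\begin{algorithmic}[1]
\STATE $\hat m\gets\operatorname{Midpoint}(X,(r_k)_{k\le K},R,\eps/4,\delta/20)$
\STATE $\mathcal B\gets\{(2\tau z-\tau,2\tau z+\tau]:z\in\mathbb Z\}$
\FORALL{$l\in[d]$}
\STATE $c_l\gets$ the center of $\operatorname{StableCell}((X_{il})_{i\le n},\mathcal B,\eps',\delta/(8d))$, or $0$ if the result is $\bot$
\STATE $\tilde\mu_l\gets\frac1n\sum_{i=1}^n\Pi_{[c_l\pm3\tau]}(X_{il})+\xi_l$ with $\xi_l\sim\Lap(6\tau/(n\eps'))$
\ENDFOR
\RETURN $\hat\mu=\Pi_{\hat m+[-\Gamma,\Gamma]^d}(\tilde\mu)$
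\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{theorem}
\label{thm:upper}
Let $\eps\in(0,1]$, $\delta\in(0,1/2]$ and $R\ge4$. Suppose that
\begin{equation}
\label{eq:cond}
n\eps'\ge C\log(nd/\delta)\qquad\text{and}\qquad K\le\sK(\lfloor n/8\rfloor,\eps/4,\delta/20).
\end{equation}
Then Algorithm \ref{alg:mean} is $(\eps,\delta)$-DP, and for every $\mu\in[-R,R]^d$,
\[
\E\twonorm{\hat\mu-\mu}^2\lesssim\frac dn+
\begin{cases}
d\log(n)/(n\eps')^2&\text{under Assumption \ref{ass:light}},\\
d/(n\eps')^{3/2}&\text{under Assumption \ref{ass:heavy}}.
\end{cases}
\]
\end{theorem}

The proof is in Appendix \ref{app:upper}. Under Assumption \ref{ass:light} the bound is at most of order $d/n+d^2\log(n)\log(1/\delta)/(n\eps)^2$, which is the rate obtained by \citet{cwz21} for i.i.d.\ data with a bounded mean. The range appears only in the second condition of \eqref{eq:cond}, and that condition does not involve $d$.

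\begin{remark}
Under Assumption \ref{ass:light}, Lemma \ref{lem:solver}(i) shows that the first condition of \eqref{eq:cond} implies the second whenever $R\le\tow(\lfloor1/\delta\rfloor)$. Up to this range no additional observations are needed, and the exponential mechanism can serve as the solver.
\end{remark}

\subsection{Minimax Optimality}

We now show that the interior point problem cannot be avoided. To treat several learning problems at once, we allow each record to carry an ancillary component.

\begin{definition}{(Shift Model).}
\label{def:shift}
The records are $(W_i,\mu+Z_i)$, $i\in[n]$, where $\mu\in\R$ and the pairs $(W_i,Z_i)$ are i.i.d.\ with a known law $P$. We require a nondecreasing function $\omega:[1,\infty)\to[1,\infty)$ and, for every $D\ge1$, a probability measure $G_D$ such that
\[
G_D\otimes\Unif[-D,D]\le\omega(D)\,P\qquad\text{as measures}.
\]
\end{definition}

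In each example below, the original record is a function of the pair $(W_i,\mu+Z_i)$. A private algorithm for the original problem is thus a private algorithm in the shift model.

\begin{example}
\label{exa:models}
\leavevmode
\begin{enumerate}[(i)]
\item For $\cN(\mu e_1,I_d)$, let $W$ collect the last $d-1$ coordinates. We can take $\omega(D)=e^{D^2}$.
\item Every location family on $\R$ with a positive continuous density is a shift model with trivial $W$. For Student's $t$ noise, $\omega(D)\le D^c$ for all $D\ge2$ and a constant $c$.
\item A draw from $\cN(0,e^{2\mu})$ equals $We^{\mu+Z}$, where $W$ is a random sign and the independent variable $Z$ has a positive continuous density.
\item Let $Y=\langle W,\theta\rangle+\zeta$ with independent $W\sim\cN(0,I_d)$ and $\zeta\sim\cN(0,1)$, and let $W^{(1)}$ be the first coordinate of $W$. For $\theta=\mu e_1$ we have $Y=W^{(1)}(\mu+Z)$ with $Z=\zeta/W^{(1)}$. With $\phi$ the standard normal density, $(W^{(1)},Z)$ has density $\phi(w)|w|\phi(wz)$. This is at least $\phi(2)^2/D$ on $[1/D,2/D]\times[-D,D]$, a rectangle of area $2$. Hence we can take $\omega(D)=\pi e^4D$, which is at most $D^9$ for $D\ge2$.
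\end{enumerate}
\end{example}

We prove the lower bound for a weak task, which only asks for some probability mass near $\mu$.

\begin{definition}
Let $v:(0,1)\to[1,\infty)$. An algorithm that outputs a probability measure $\hat Q$ on $\R$ is $v$-localizing on $[-R,R]$ if $V:=1/\hat Q([\mu\pm1])$ satisfies
\[
\P_\mu(V>v(\beta))\le\beta\qquad\text{for all $\beta\in(0,1)$ and $|\mu|\le R$}.
\]
\end{definition}

Point estimators and density estimators with bounded risk are both localizing. For a point estimator $\hat\mu$, let $\hat Q$ be the standard Cauchy law centered at $\hat\mu$. Then
\begin{equation}
\label{eq:cauchy}
V\le\tfrac\pi2\big(1+(|\hat\mu-\mu|+1)^2\big)\le5\big(1+|\hat\mu-\mu|^2\big).
\end{equation}
For a density estimator, apply the data processing inequality to the set $[\mu\pm1]$, which has mass at least $1/2$ under $\cN(\mu,1)$. This gives
\begin{equation}
\label{eq:kl}
\KL(\cN(\mu,1)\,\|\,\hat Q)\ge\tfrac12\log V-\log2.
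\end{equation}
The left hand side is the excess log loss of $\hat Q$. In dimension $d$ we pass to the first marginal, which does not increase the divergence.

The next lemma is the core of the lower bound. Given an instance $y$ of the interior point problem, we draw $\mu$ ourselves and blur the $i$-th record at a scale $D_{y_i}$. No algorithm can locate $\mu$ much more precisely than the smallest of these scales. An algorithm with bounded risk cannot do much worse than the largest, because the blurred data have a bounded likelihood ratio with respect to the model. The size of its error is therefore an interior point of the scales.

\begin{lemma}
\label{lem:reduction}
In a shift model, suppose that some $(\eps,\delta)$-DP algorithm is $v$-localizing on $[-R,R]$. Let $\beta\in(0,1)$ and let $1\le D_1<\dots<D_K\le R$ satisfy
\begin{equation}
\label{eq:scales}
D_{k+1}\ge\frac{n+1}\beta\;v\big(\beta\,\omega(D_k)^{-n}\big)\qquad\text{for all $k<K$}.
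\end{equation}
Then $K\le\sK\big(n,\eps,\delta+2\beta(1+e^\eps)\big)$.
\end{lemma}

On an unbounded parameter space the sequence $(D_k)$ can be continued forever. Together with Theorem \ref{thm:ip}, this answers the first question of the introduction.

\begin{theorem}
\label{thm:infinite}
Let $n\ge1$, $\eps\ge0$ and $\delta<1/n$. In every shift model and for every nondecreasing unbounded loss $\ell:[0,\infty)\to[0,\infty)$,
\[
\lim_{R\to\infty}\ \inf_{\hat\mu}\ \sup_{|\mu|\le R}\E\,\ell(|\hat\mu-\mu|)=\infty.
\]
Likewise, for i.i.d.\ observations from $\cN(\mu,I_d)$,
\[
\lim_{R\to\infty}\ \inf_{\hat Q}\ \sup_{\infnorm\mu\le R}\E\,\KL(\cN(\mu,I_d)\,\|\,\hat Q)=\infty.
\]
The infima are over all $(\eps,\delta)$-DP algorithms, and $\hat Q$ need not be Gaussian. In contrast, if $\delta\ge1/n$, then in the Gaussian model there are $(0,\delta)$-DP algorithms with mean squared error $d$ and expected divergence $d/2$ for all $\mu\in\R^d$.
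\end{theorem}

Counting the scales that fit below $R$ gives a converse to Theorem \ref{thm:upper} in terms of the same function $\sK$.

\begin{theorem}
\label{thm:range}
Let $\eps\in(0,1]$, $\delta\in(0,1/2]$, $B>0$ and $S=16(n+B+1)/\delta$.
\begin{enumerate}[(i)]
\item Suppose that for i.i.d.\ $\cN(\mu,I_d)$ data an $(\eps,\delta)$-DP algorithm has mean squared error, or expected divergence, at most $B$ for all $\infnorm\mu\le R$. Then
\[
\log^*R\le3\,\sK(n,\eps,2\delta)+\log^*S.
\]
\item Consider a shift model with $\omega(D)\le D^c$ for all $D\ge2$, where $c\ge1$. If an $(\eps,\delta)$-DP estimator has mean squared error at most $B$ for all $|\mu|\le R$, then
\[
\log R\le(cn+3)^{\sK(n,\eps,2\delta)}\log S.
\]
\end{enumerate}
\end{theorem}

Thus a Gaussian range $R$ is as hard as the interior point problem on about $\log^*R$ points. That problem costs one more $\log^*$, which gives the following answer to our second question.

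\begin{corollary}
\label{cor:gauss}
Let $\eps\in(0,1]$, $0<\delta<1/(8n)$ and $R\ge4$, and consider i.i.d.\ $\cN(\mu,I_d)$ data with $\infnorm\mu\le R$. The following holds both for the mean squared error and for the expected divergence.
\begin{enumerate}[(i)]
\item If $n\eps'\ge C\log(nd/\delta)$, then a risk of order $d/n+d\log(n)/(n\eps')^2$ is attained under $(\eps,\delta)$-DP as soon as
\[
n\ge\frac{C\log^2(n/\delta)}\eps\,\log^*\log^*R.
\]
\item Every $(\eps,\delta)$-DP algorithm with worst-case risk at most $B$ needs
\[
n\ge\frac{\log(1/(8n\delta))}\eps\Big(\log^*\log^*R-\log^*(B+1/\delta)-C\Big).
\]
\end{enumerate}
\end{corollary}

For instance, fix $d$ and $\eps$, let $\delta=n^{-a}$ for a fixed $a>1$, and put $\lambda=\log^*\log^*R$. As $R\to\infty$, the sample size needed for unit risk lies between constant multiples of $\lambda\log\lambda$ and $\lambda\log^2\lambda$. (Here we consider $n\ge2$, so that $\delta<1/n$.) The results of this subsection are proven in Appendix \ref{app:lower}.

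\subsection{Extension to Heavy Tails and Linear Regression}

When $\omega$ is polynomial, about $\log\log R$ scales fit below $R$, and the saving of Corollary \ref{cor:gauss} disappears. Example \ref{exa:models}(iv) shows that this happens in linear regression even though all variables are Gaussian. The reason is that a nearly degenerate design has polynomially small probability.

\begin{corollary}
\label{cor:heavy}
Let $\eps\in(0,1]$, $0<\delta<1/(8n)$ and $R\ge4$. Consider either mean estimation under Assumption \ref{ass:heavy}, or estimation of $\theta$ in the linear model of Example \ref{exa:models}(iv), with the parameter in $[-R,R]^d$.
\begin{enumerate}[(i)]
\item If $n\ge C_d\,\eps^{-1}\log^2(n/\delta)\log^*R$, then an $(\eps,\delta)$-DP estimator has mean squared error at most $C_d\,(n^{-1}+(n\eps)^{-3/2})$.
\item Every $(\eps,\delta)$-DP estimator with worst-case mean squared error at most $B$ needs
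\[
n\ge\frac{\log(1/(8n\delta))}\eps\Big(\log^*R-\log^*(B+1/\delta)-C\Big).
\]
\end{enumerate}
\end{corollary}

In the linear model the mean squared error equals the excess prediction risk. For fixed $d$ and $\eps$, the bound in (i) is the parametric rate $O(1/n)$. The proof is given in Appendix \ref{app:lower}.

\section{User-Level DP Estimation}
\label{sec:user}

A large range and a small variance pose the same problem, so our results also matter for bounded parameters. Suppose that each of $n$ users holds $T$ observations, all i.i.d.\ from $\cN(\mu,1)$ with $|\mu|\le1$, and that a record consists of all observations of one user. Let $\mathcal U(n,T)$ be the minimax mean squared error under $(\eps,\delta)$-DP. Let $\mathcal R(n,R)$ be its item-level counterpart for $n$ observations from $\cN(\mu,1)$ with $|\mu|\le R$.

\begin{corollary}
\label{cor:user}
We have $\mathcal U(n,T)=\mathcal R(n,\sqrt T)/T$. If $n,\eps,\delta$ are fixed and $T\to\infty$, the following holds.
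\begin{enumerate}[(i)]
\item If $\delta<1/n$, then $T\cdot\mathcal U(n,T)\to\infty$.
\item If $\eps\in(0,1]$, $\delta\in(0,1/2]$ and $n\ge C\eps^{-1}\log(1/\delta)$, then $T\cdot\mathcal U(n,T)=O\big((\log_2^{(k)}T)^2\big)$, where $\log_2^{(k)}$ is the logarithm iterated $k=\lceil1/\delta\rceil$ times.
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app:user}. By (ii), the error floor of \citet{levy21} does not occur in this model once there are $C\eps^{-1}\log(1/\delta)$ users. By Corollary \ref{cor:gauss}, the rate $1/T$ itself takes $\eps^{-1}\log^*\log^*T$ users, up to factors logarithmic in $n/\delta$.

\section{Final remarks}

We have shown that approximate privacy removes the dependence on the parameter range only for guarantees that are allowed to fail. For unbounded losses the range has a price. It is the cost of finding a private interior point among the scales that the tails of the noise can distinguish. This price is negligible for any range met in practice, but it makes the minimax risk on an unbounded parameter space infinite.

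Two quantitative gaps remain. First, for $\delta\le n^{-2}$ our upper and lower bounds on the price of the range differ by a factor of order $\log(1/\delta)$. This gap is inherited from the interior point problem, and sharper bounds on $\sK$ would transfer through Theorems \ref{thm:upper} and \ref{thm:range}. Second, our regression result is tight only in fixed dimension. We do not know whether $\log^*R$ has to be multiplied by $d$ there.

\appendix

\section{Auxiliary Results}
\label{app:aux}

\begin{theorem}{(\citealp{clnss23}).}
\label{thm:clnss}
Let $\eps\in(0,1]$, $\delta,\beta\in(0,1/2]$ and $K\ge2$. If $n\ge C\eps^{-1}\log^*(K)\log^2(\log^*(K)/(\beta\delta))$, there is an $(\eps,\delta)$-DP algorithm that, on every $y\in[K]^n$, returns a point of $[K]$ between $\min_iy_i$ and $\max_iy_i$ with probability at least $1-\beta$.
\end{theorem}

\begin{theorem}{(\citealp{er52}; see also \citealp{almm19}).}
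\label{thm:ramsey}
Let $s>t\ge2$ and $q\ge2$. If $\log^*K\ge t+\log^*(3sq\log_2q)$, then for every coloring of the $t$-element subsets of $[K]$ with $q$ colors there is a set of size $s$ whose $t$-element subsets all have the same color.
\end{theorem}

\begin{proof}[Proof of Lemma \ref{lem:repair}]
For neighboring $x,x'$ and measurable $E$,
\[
\P(\cA'(x)\in E)\le e^\eps\,\P(\cA(x')\in E)+\delta+\beta\le e^\eps\,\P(\cA'(x')\in E)+\delta+(1+e^\eps)\beta.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:noise}
Under Assumption \ref{ass:light} or \ref{ass:heavy}, the following holds for every $l\in[d]$.
\begin{enumerate}[(i)]
\item $\P(|Z_{il}|>r)\le\psi(r)$, where $\psi(r)=2e^{-r^2/2}$ or $\psi(r)=r^{-4}$, respectively.
\item $\operatorname{Var}(\frac1n\sum_ih(Z_{il}))\le1/n$ for every $1$-Lipschitz $h:\R\to\R$.
\item With probability at least $1-e^{-n/128}$, at most $n/8$ indices $i$ have $|Z_{il}|>16$.
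\end{enumerate}
\end{lemma}

\begin{proof}
Under Assumption \ref{ass:light}, an $L$-Lipschitz function of the column has variance at most $L^2$ and exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$ \citep[Chapter 5]{ledoux01}. This gives (i), and it gives (ii) because the average is $n^{-1/2}$-Lipschitz. If the event in (iii) fails, then $\frac1n\sum_i|Z_{il}|>2$. This average has mean at most $1$, so the probability is at most $e^{-n/2}$.

Under Assumption \ref{ass:heavy}, (i) is Markov's inequality, and (ii) follows from independence and $\operatorname{Var}h(Z_{il})\le\operatorname{Var}Z_{il}\le1$. Since $\P(|Z_{il}|>16)\le1/16$, Hoeffding's inequality gives (iii).
\end{proof}

\section{Proofs of Section \ref{sec:mid}}
\label{app:mid}

\subsection{Proofs for Exact Interior Points}

\begin{proof}[Proof of Lemma \ref{lem:solver}]
Suppose that an $(\eps,\delta_0)$-DP algorithm fails with probability at most $\beta$ on every input. Replacing each wrong output by $y_1$ gives an exact solver, which is $(\eps,\delta_0+4\beta)$-DP by Lemma \ref{lem:repair}.

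For (i), use the exponential mechanism with the score $\min\{\#\{i:y_i\le k\},\#\{i:y_i\ge k\}\}$ of $k\in[K]$. The score has sensitivity one, it is at least $n/2$ at a median, and it vanishes at wrong outputs. Hence $\delta_0=0$ and $\beta\le Ke^{-n\eps/4}\le\delta/4$. For (ii), use Theorem \ref{thm:clnss} with $\delta_0=\delta/2$ and $\beta=\delta/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ip}]
Returning a uniformly random entry is an exact solver that is $(0,1/n)$-DP. This proves the first claim.

\textbf{Proof of \eqref{eq:ip1}.} Let $\cI$ be an $(\eps,\delta)$-DP exact solver on $[K]^n$, and let $L$ be the least integer with $L(1-n\delta)>n(1+e^\eps)$. For $a_0<\dots<a_n$ in $[K]$, let $a^{-i}$ be the increasing list obtained by deleting $a_i$. Color the set $\{a_0,\dots,a_n\}$ with the vector
\[
\big(\lfloor L\cdot\P(\cI(a^{-i})\le a_i)\rfloor\big)_{i=0}^n .
\]
There are at most $q=(L+1)^{n+1}$ colors. Suppose that all $(n+1)$-element subsets of some $h_1<\dots<h_{n+3}$ have the same color $(c_0,\dots,c_n)$. Exactness gives $c_0=0$ and $c_n=L$. Fix $i\in[n]$ and consider the neighboring inputs
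\[
y=(h_1,\dots,h_{i-1},h_{i+1},h_{i+4},\dots,h_{n+3}),\qquad
y'=(h_1,\dots,h_{i-1},h_{i+3},h_{i+4},\dots,h_{n+3}).
\]
The input $y$ has $i-1$ entries below $h_i$ and $i$ entries below $h_{i+2}$. The input $y'$ has $i-1$ entries below each of these two points. By the definition of the color,
\[
\P(h_i<\cI(y)\le h_{i+2})\ge\frac{c_i-c_{i-1}-1}L,\qquad
\P(h_i<\cI(y')\le h_{i+2})\le\frac1L.
\]
Privacy yields $c_i-c_{i-1}\le1+e^\eps+L\delta$. Summing over $i\in[n]$ gives $L\le n(1+e^\eps)+Ln\delta$, which contradicts the choice of $L$.

So no such set exists, and Theorem \ref{thm:ramsey} gives $\log^*K\le n+\log^*(3(n+3)q\log_2q)$. As $n\le L$, the last term is at most $\log^*L+C$.

\textbf{Proof of \eqref{eq:ip2}.} Let $b=\min\{n,\lceil\eps^{-1}\log(1/(4n\delta))\rceil\}$, so that $e^{(b-1)\eps}\le1/(4n\delta)$. Split $[n]$ into $n'=\lceil n/b\rceil\le2n/b$ nonempty blocks of size at most $b$. Copy the $i$-th entry of an input in $[K]^{n'}$ to all positions of the $i$-th block and run $\cI$. This is an exact solver on $[K]^{n'}$, and by group privacy it is $(b\eps,\delta')$-DP with $\delta'=b/(4n)$. We have
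\[
n'\delta'\le\frac12,\qquad
\frac{n'(1+e^{b\eps})}{1-n'\delta'}\le4ne^{b\eps}\le\frac e\delta,\qquad
n'\le1+\frac{n\eps}{\log(1/(4n\delta))}.
\]
Now apply \eqref{eq:ip1}.
\end{proof}

\subsection{Proof for the Private Midpoint}

\begin{proof}[Proof of Lemma \ref{lem:midpoint}]
\textbf{Accuracy.} If $J=K$, then $\infnorm{\hat m-\mu}\le2R\le2r_K$, because both points lie in $[-R,R]^d$. If $J<K$, any two records are within $2r_J$ of each other. All levels are then at most $J$, and $\hat k\le J$ by exactness. The point $m$ is a record or the center of a cell that contains one. Hence
\[
\infnorm{m-\mu}\le r_J+w/2\le(1+2d/\delta)\,r_J\le(3d/\delta)\,r_J,
\]
and the projection in Line 6 does not increase the error in any coordinate.

\textbf{The outcome $\bot$ is rare on every input.} Fix $x$. Call a level $k<K$ sparse if every record has fewer than $n/16$ records within $L_\infty$-distance $2r_k$. The sparse levels form an initial segment of $[K-1]$.

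Suppose that this segment is nonempty and ends at $k_0$. In Line 1, each $b_s$ is uniform over at least $n-4N+1\ge n/2$ indices. Given the earlier draws, the $s$-th pair therefore has level at most $k_0$ with probability at most $1/8$. The probability that this happens for $N$ or more pairs is at most
\[
\binom{2N}N8^{-N}\le2^{-N}\le\delta/2.
\]
Otherwise all entries of $y$ exceed $k_0$, and so does $\hat k$. In every case, $\hat k$ is sparse with probability at most $\delta/2$.

Now suppose that $\hat k<K$ is not sparse. Then some cube of side $4r_{\hat k}$ contains at least $n/16$ records. The shifted grid cuts this cube with probability at most $d\cdot4r_{\hat k}/w=\delta$. If it is not cut, one cell has a count of at least $n/16\ge1+\frac4\eps\log\frac2\delta$. Its noisy count falls below the threshold with probability at most $\delta/4$. Altogether, Line 5 meets $\bot$ with probability at most $2\delta$.

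\textbf{Privacy.} Fix the indices of Line 1. Changing one record changes at most one of the $2N$ levels. Before and after the change, the multiset of the $N$ largest levels contains the $N-1$ largest of the other $2N-1$ levels. So the two multisets differ in at most one element, and their random orderings can be coupled to differ in at most one position. Hence $\hat k$ is $(\eps,\delta)$-DP.

By composition, the variant of the algorithm that sets $m=0$ upon $\bot$ is $(2\eps,2\delta)$-DP. On every input, Algorithm \ref{alg:mid} is within total variation distance $2\delta$ of this variant. Lemma \ref{lem:repair} concludes the proof, since $2\delta+2\delta(1+e^{2\eps})\le10\delta$.
\end{proof}

\section{Proofs of Section \ref{sec:est}}

\subsection{Proof of the Upper Bound}
\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For a large enough $C$, \eqref{eq:cond} implies the conditions of Lemma \ref{lem:midpoint} with the budget $(\eps/4,\delta/20)$. So Line 1 is $(\eps/2,\delta/2)$-DP. The loop composes $2d$ algorithms that are $(\eps',\delta/(8d))$-DP. It is $(\eps/2,\delta/2)$-DP, by basic composition if $\eps'=\eps/(4d)$ and by advanced composition with $\varrho=\delta/4$ otherwise. This proves privacy.

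For the risk, let $J=\operatorname{lev}(\max_i\infnorm{Z_i})$. Lemma \ref{lem:midpoint} gives $\infnorm{\hat m-\mu}\le\Lambda r_J$. We split the expectation according to $J$.

\textbf{Case 1: $J\ge2$.} If $J=k+1$, then some $|Z_{il}|$ exceeds $r_k$, and $\infnorm{\hat\mu-\mu}\le\Gamma+\Lambda r_{k+1}\le2\Lambda r_{k+1}$. With $\psi$ as in Lemma \ref{lem:noise}, we have $r_{k+1}^2\psi(r_k)\le4r_k^{-2}$. This is an equality under Assumption \ref{ass:heavy}. Under Assumption \ref{ass:light} it holds because $2\cdot4^re^{-r^2/2}\le r^{-2}$ for $r\ge60$. Since $r_{k+1}\ge2r_k$ in both cases, a union bound gives
\[
\E\big[\twonorm{\hat\mu-\mu}^2\,\mathbf 1\{J\ge2\}\big]
\le\sum_{k\ge1}4d\Lambda^2r_{k+1}^2\cdot nd\,\psi(r_k)
\le\frac{22\,nd^2\Lambda^2}{r_1^2}=\frac{22}n.
\]

\textbf{Case 2: $J=1$.} Now $\mu$ lies in the cube of Line 6, so for every $l\in[d]$,
\begin{equation}
\label{eq:trunc}
|\hat\mu_l-\mu_l|\le\min\{|\tilde\mu_l-\mu_l|,\,2\Gamma\}.
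\end{equation}
Let $\mathcal E_l$ be the event that at most $n/8$ indices have $|Z_{il}|>\tau$ and that all Laplace variables drawn in Line 4 for coordinate $l$ are at most $n/8$ in absolute value. There are at most $n$ such variables. Lemma \ref{lem:noise}(iii) and \eqref{eq:cond} give
\[
\P(\mathcal E_l^c)\le e^{-n/128}+ne^{-n\eps'/16}\le\frac1{4n\Gamma^2},
\]
because $\Gamma$ is a fixed polynomial in $n$, $d$ and $1/\delta$.

The interval $[\mu_l\pm\tau]$ meets two bins. On $\mathcal E_l$ one of them has a noisy count of at least $7n/16-n/8=5n/16$, which is above the threshold by \eqref{eq:cond}. Every bin that misses this interval has a noisy count of at most $n/4$. Hence $|c_l-\mu_l|\le2\tau$, so that $[c_l\pm3\tau]\supseteq[\mu_l\pm\tau]$ and
\[
|\tilde\mu_l-\mu_l|\le\Big|\frac1n\sum_{i=1}^nZ_{il}\Big|+\frac1n\sum_{i=1}^n(|Z_{il}|-\tau)_++|\xi_l|\qquad\text{on $\mathcal E_l$}.
\]
The second average has mean at most $\eta:=\int_\tau^\infty\psi(r)\,dr$. By Lemma \ref{lem:noise}(ii), both averages have variance at most $1/n$. Together with \eqref{eq:trunc},
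\[
\E\big[(\hat\mu_l-\mu_l)^2\,\mathbf 1\{J=1\}\big]\le3\Big(\frac2n+\eta^2+\frac{72\tau^2}{(n\eps')^2}\Big)+\frac1n.
\]
Under Assumption \ref{ass:light}, $\eta^2\le e^{-\tau^2}\le1/n$ and $\tau^2\lesssim\log n$. Under Assumption \ref{ass:heavy}, $\eta^2\le\tau^{-6}\le(n\eps')^{-3/2}$ and $\tau^2\lesssim(n\eps')^{1/2}$. Summing over $l$ and adding Case 1 gives the theorem.
\end{proof}

\subsection{Proofs of the Lower Bounds and Corollaries}
\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:reduction}]
Let $\cA$ be the localizing algorithm and put $t_k=\beta D_k/(n+1)$. On input $y\in[K]^n$, draw independently
\[
\mu\sim\Unif[-R,R],\qquad(W_{ik},U_{ik})\sim G_{D_k}\otimes\Unif[-D_k,D_k]\quad\text{for $i\in[n]$, $k\in[K]$}.
\]
Run $\cA$ on the records $(W_{iy_i},x_i)$ with $x_i=\mu+U_{iy_i}$, and compute $V=1/\hat Q([\mu\pm1])$. Return the largest $\hat k$ with $t_{\hat k}<V$, or $\hat k=1$ if there is none.

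The random draws do not depend on $y$. Given them, changing $y_i$ changes only the $i$-th record, and $\hat k$ is a function of $\hat Q$. So $\hat k$ is $(\eps,\delta)$-DP. Let $a=\min_iy_i$ and $b=\max_iy_i$.

\textbf{The output is rarely too large.} We may assume $b<K$. Given $\mu$, Definition \ref{def:shift} shows that the law of the records is at most $\omega(D_b)^n$ times their law in the model. By \eqref{eq:scales}, $t_{b+1}\ge v(\beta\omega(D_b)^{-n})$. Hence
\[
\P(\hat k>b)=\P(V>t_{b+1})\le\omega(D_b)^n\cdot\beta\,\omega(D_b)^{-n}=\beta.
\]

\textbf{The output is rarely too small.} Condition on all $W_{ik}$, which are independent of $(\mu,x)$. Put $x_0=0$, $\Delta_0=R$ and $\Delta_i=D_{y_i}$ for $i\in[n]$. The density of $(\mu,x_1,\dots,x_n)$ is
\[
p(\mu,x)=\prod_{i=0}^n\frac{\mathbf 1\{\mu\in[x_i\pm\Delta_i]\}}{2\Delta_i}.
\]
Every probability measure $Q$ satisfies $\int_\R Q([\mu\pm1])\,d\mu=2$, and $\hat Q$ is independent of $\mu$ given $x$. Therefore
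\[
\E[1/V]\le2\int_{\R^n}\sup_\mu p(\mu,x)\,dx=\frac{2\operatorname{vol}(F)}{\prod_{i=0}^n2\Delta_i},
\]
where $F$ is the set of $x\in\R^n$ for which the $n+1$ intervals $[x_i\pm\Delta_i]$ have a common point.

If they do, the left endpoint of one interval lies in all the others. The set of $x$ for which this holds for the $i$-th interval has volume $\prod_{j\ne i}2\Delta_j$. Indeed, for $i=0$ each $x_j$ ranges over $[-R\pm\Delta_j]$. For $i\ge1$, the endpoint $x_i-\Delta_i$ ranges over $[-R,R]$, and each other $x_j$ with $j\ge1$ ranges over an interval of length $2\Delta_j$ around it. A union bound gives $\E[1/V]\le\sum_{i=0}^n1/\Delta_i\le(n+1)/D_a$. By Markov's inequality,
\[
\P(\hat k<a)\le\P(V\le t_a)\le t_a\,\E[1/V]\le\beta.
\]

Thus $\hat k\in[a,b]$ with probability at least $1-2\beta$ on every input. Replacing wrong outputs by $y_1$ and applying Lemma \ref{lem:repair} gives the required exact solver.
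\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:infinite}]
Both minimax risks are nondecreasing in $R$. Suppose that one of them stays strictly below some $B<\infty$. We claim that there is a function $v$, not depending on $R$, such that for every $R$ some $(\eps,\delta)$-DP algorithm is $v$-localizing on $[-R,R]$.

For the loss $\ell$, choose $s(\beta)$ with $\ell(s(\beta))\ge B/\beta$. By Markov's inequality and \eqref{eq:cauchy}, we can take $v(\beta)=5(1+s(\beta)^2)$. For the divergence, restrict to the means $\mu e_1$. By \eqref{eq:kl}, the nonnegative variable $\log V$ has mean at most $2(B+1)$, so we can take
\begin{equation}
\label{eq:vkl}
v(\beta)=\exp(2(B+1)/\beta).
\end{equation}

Choose $\beta>0$ so small that $\delta'=\delta+2\beta(1+e^\eps)<1/n$. By Theorem \ref{thm:ip}, $K=\sK(n,\eps,\delta')+1$ is finite. Pick any $1\le D_1<\dots<D_K$ that satisfy \eqref{eq:scales} and let $R=D_K$. Lemma \ref{lem:reduction} gives $K\le K-1$, a contradiction.

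If $\delta\ge1/n$, release a uniformly random record $X_I$, or the law $\cN(X_I,I_d)$. This is $(0,1/n)$-DP, and the two risks are $d$ and $d/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}]
Write $\sK=\sK(n,\eps,2\delta)$, which we may assume to be finite. Take $\beta=\delta/8$, so that $\delta+2\beta(1+e^\eps)\le2\delta$. By Lemma \ref{lem:reduction}, every increasing sequence with $D_1\ge1$ that satisfies \eqref{eq:scales} has $D_{\sK+1}>R$. Note that $S$ is at least as large as each of $32$, $n$, $(n+1)/\beta$ and $2(B+1)/\beta$.

(i) An estimator $\hat\mu$ with mean squared error at most $B$ gives the law $\cN(\hat\mu,I_d)$, whose expected divergence is at most $B/2$. So in both cases we can use $v$ from \eqref{eq:vkl}, with $\omega(D)=e^{D^2}$. For $D_k=D\ge S$, the right hand side of \eqref{eq:scales} is at most
\[
D\exp\big(De^{D^3}\big)\le2^{2^{2^D}}.
\]
Hence $D_k=\tow(\log^*S+3(k-1))$ satisfies \eqref{eq:scales}, and $R<\tow(\log^*S+3\sK)$.

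(ii) By \eqref{eq:cauchy} and Markov's inequality we can take $v(u)=5(1+B)/u$. For $D_k=D\ge S$, the right hand side of \eqref{eq:scales} is at most $3S^2D^{cn}\le D^{cn+3}$. Hence $D_k=S^{(cn+3)^{k-1}}$ satisfies \eqref{eq:scales}, and $R<S^{(cn+3)^{\sK}}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
(i) Here $K=\log^*R\ge2$, and the assumed bound on $n$ implies $\log^*K\le n$. So Lemma \ref{lem:solver}(ii) gives the second condition of \eqref{eq:cond}. Apply Theorem \ref{thm:upper}, and output $\cN(\hat\mu,I_d)$ for the divergence.

(ii) Since $n<1/\delta$, we have $\log^*S\le\log^*(B+1/\delta)+C$. Together with \eqref{eq:ip2},
\begin{equation}
\label{eq:max}
\max\{\log^*\sK(n,\eps,2\delta),\,\log^*S\}\le\frac{n\eps}{\log(1/(8n\delta))}+\log^*(B+1/\delta)+C.
\end{equation}
By Theorem \ref{thm:range}(i), $\log^*\log^*R$ exceeds the left hand side by at most $C$.
\end{proof}

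\begin{proof}[Proof of Corollary \ref{cor:heavy}]
(i) For means, combine Theorem \ref{thm:upper} with Lemma \ref{lem:solver}(ii), using $\eps'\ge\eps/(4d)$ and $\log^*K\le\log^*R\le n$.

For regression, form $\lfloor n/(d+5)\rfloor$ disjoint blocks of $d+5$ records and compute the minimum-norm least squares estimator on each. Changing a record affects one block. The block estimators are independent with mean $\theta$. Given the design matrix $M$ of a block, the $l$-th coordinate of the error is centered Gaussian with variance $((M^\top M)^{-1})_{ll}$. The reciprocal of this variance is the squared distance of the $l$-th column of $M$ from the span of the others, so it has the law $\chi^2_6$. The fourth moment of the coordinate is thus $3\,\E[(\chi_6^2)^{-2}]=3/8$. So the block estimators satisfy Assumption \ref{ass:heavy}, and we pass them to Algorithm \ref{alg:mean}.

(ii) For means, take independent Student $t_5$ coordinates, scaled to have unit fourth moment, and restrict to the means $\mu e_1$. For regression, use Example \ref{exa:models}(iv). In both cases Theorem \ref{thm:range}(ii) applies with an absolute constant $c$. As $n\le S$, it shows that $\log^*R$ exceeds the left hand side of \eqref{eq:max} by at most $C$.
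\end{proof}

\section{Proofs of Section \ref{sec:user}}
\label{app:user}

\begin{proof}[Proof of Corollary \ref{cor:user}]
The user averages, multiplied by $\sqrt T$, are i.i.d.\ from $\cN(\sqrt T\mu,1)$. Conversely, the observations of a user can be simulated from their average, because the residuals are independent of it and their law does not involve $\mu$. Both maps act record by record and so preserve privacy. This proves the identity, and (i) follows from Theorem \ref{thm:infinite}.

For (ii), let $R=\sqrt T$ and run Algorithm \ref{alg:mid} with the budget $(\eps/2,\delta/10)$ and the $K=k+1$ scales
\[
r_1=\max\{60,\log_2^{(k)}R\},\qquad r_{j+1}=2^{r_j}.
\]
Then $r_K\ge R$. Since $K\le3/\delta$, the conditions of Lemma \ref{lem:midpoint} hold by Lemma \ref{lem:solver}(i). The output is $(\eps,\delta)$-DP, and as in Case 1 of the proof of Theorem \ref{thm:upper},
\[
\mathcal R(n,R)\le\Big(\frac{30}\delta\Big)^2\Big(r_1^2+\sum_{j\ge1}r_{j+1}^2\cdot2ne^{-r_j^2/2}\Big)\le\Big(\frac{30}\delta\Big)^2(r_1^2+n).\qedhere
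\]
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Aden-Ali et~al.(2021)]{aak21}
I.~Aden-Ali, H.~Ashtiani and G.~Kamath. On the sample complexity of privately learning unbounded high-dimensional Gaussians. In \emph{ALT}, 2021.

\bibitem[Aliakbarpour et~al.(2024)]{assu24}
M.~Aliakbarpour, R.~Silver, T.~Steinke and J.~Ullman. Differentially private medians and interior points for non-pathological data. In \emph{ITCS}, 2024.

\bibitem[Alon et~al.(2019)]{almm19}
N.~Alon, R.~Livni, M.~Malliaris and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

\bibitem[Barber and Duchi(2014)]{bd14}
R.~F.~Barber and J.~C.~Duchi. Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451, 2014.

\bibitem[Beimel et~al.(2013)]{bns13}
A.~Beimel, K.~Nissim and U.~Stemmer. Private learning and sanitization: Pure vs.\ approximate differential privacy. In \emph{APPROX-RANDOM}, 2013.

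\bibitem[Bun(2016)]{bun16}
M.~Bun. \emph{New Separations in the Complexity of Differential Privacy}. PhD thesis, Harvard University, 2016.

\bibitem[Bun and Steinke(2019)]{bs19}
M.~Bun and T.~Steinke. Average-case averages: Private algorithms for smooth sensitivity and mean estimation. In \emph{NeurIPS}, 2019.

\bibitem[Bun et~al.(2015)]{bnsv15}
M.~Bun, K.~Nissim, U.~Stemmer and S.~Vadhan. Differentially private release and learning of threshold functions. In \emph{FOCS}, 2015.

\bibitem[Bun et~al.(2016)]{bns16}
M.~Bun, K.~Nissim and U.~Stemmer. Simultaneous private learning of multiple concepts. In \emph{ITCS}, 2016.

\bibitem[Cai et~al.(2021)]{cwz21}
T.~T.~Cai, Y.~Wang and L.~Zhang. The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. \emph{Annals of Statistics}, 49(5), 2021.

\bibitem[Cohen et~al.(2023)]{clnss23}
E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os and U.~Stemmer. \~Optimal differentially private learning of thresholds and quasi-concave optimization. In \emph{STOC}, 2023.

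\bibitem[Dwork and Roth(2014)]{dr14}
C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem[Erd\H{o}s and Rado(1952)]{er52}
P.~Erd\H{o}s and R.~Rado. Combinatorial theorems on classifications of subsets of a given set. \emph{Proceedings of the London Mathematical Society}, s3-2, 1952.

\bibitem[Ghazi et~al.(2021)]{gkm21}
B.~Ghazi, R.~Kumar and P.~Manurangsi. User-level differentially private learning via correlated sampling. In \emph{NeurIPS}, 2021.

\bibitem[Kamath et~al.(2022)]{kmssu22}
G.~Kamath, A.~Mouzakis, V.~Singhal, T.~Steinke and J.~Ullman. A private and computationally-efficient estimator for unbounded Gaussians. In \emph{COLT}, 2022.

\bibitem[Kamath et~al.(2023)]{kmrssu23}
G.~Kamath, A.~Mouzakis, M.~Regehr, V.~Singhal, T.~Steinke and J.~Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334, 2023.

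\bibitem[Kaplan et~al.(2020)]{klmns20}
H.~Kaplan, K.~Ligett, Y.~Mansour, M.~Naor and U.~Stemmer. Privately learning thresholds: Closing the exponential gap. In \emph{COLT}, 2020.

\bibitem[Karwa and Vadhan(2018)]{kv18}
V.~Karwa and S.~Vadhan. Finite sample differentially private confidence intervals. In \emph{ITCS}, 2018.

\bibitem[Korolova et~al.(2009)]{kkmn09}
A.~Korolova, K.~Kenthapadi, N.~Mishra and A.~Ntoulas. Releasing search queries and clicks privately. In \emph{WWW}, 2009.

\bibitem[Ledoux(2001)]{ledoux01}
M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem[Levy et~al.(2021)]{levy21}
D.~Levy, Z.~Sun, K.~Amin, S.~Kale, A.~Kulesza, M.~Mohri and A.~T.~Suresh. Learning with user-level privacy. In \emph{NeurIPS}, 2021.

\bibitem[Narayanan et~al.(2022)]{nme22}
S.~Narayanan, V.~Mirrokni and H.~Esfandiari. Tight and robust private mean estimation with few users. In \emph{ICML}, 2022.

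\bibitem[Nissim et~al.(2016)]{nsv16}
K.~Nissim, U.~Stemmer and S.~Vadhan. Locating a small cluster privately. In \emph{PODS}, 2016.

\bibitem[Roth and Avella-Medina(2025)]{ra25}
V.~Roth and M.~Avella-Medina. Differential privacy with dependent data. arXiv:2511.18583, 2025.

\bibitem[Smith(2011)]{smith11}
A.~Smith. Privacy-preserving statistical estimation with optimal convergence rates. In \emph{STOC}, 2011.

\bibitem[Vadhan(2017)]{vadhan17}
S.~Vadhan. The complexity of differential privacy. In \emph{Tutorials on the Foundations of Cryptography}. Springer, 2017.

\end{thebibliography}

\end{document}
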